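# Trading Demonstrations for Practice in Markov Decision Processes with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $m$ independent state-action pairs from the stationary distribution of an expert, and may then operate the system for $T$ episodes. We determine what this practice is worth. The Markov decision process is finite and restarts observably every $\kappa$ steps on average. Its dynamics are otherwise arbitrary and unknown. Suppose that the reward is known and that the expert is a Boltzmann policy using $r$ of $n$ features, and put $d=r\log n$. When $n$ is large, the other parameters are at most $n^{1/10}$, and $\kappa\gtrsim\log(2+T)$, the minimax regret is within universal constants of
$$\min\Big\{1,\ \frac{\kappa d}{m\log\big(1+\sqrt{\kappa(T+d)/m}\big)}\Big\}.$$
We also find the exact constant when $T=n^s$. For fixed $0<s<r$ and a fixed bound on the weights, with $m,\kappa=n^{o(1)}$ and $\kappa\gg\log n$, the minimax regret is asymptotic to $\min\{1,\kappa(r-s)/(ms)\}$. The upper bound in the first formula holds for any finite class $\Pi$ of positive policies containing the expert, with $d=\log|\Pi|$. Finally, with enough practice, the demonstrations need only resolve the class at scale $\kappa^{-1/2}$, whatever the target regret.

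## 1. Introduction

Markov decision processes (MDPs) model sequential decisions under uncertainty. When the dynamics are unknown and the states are too many to enumerate, a good policy must be learned from data. One can watch an expert, or one can operate the system and observe the outcome. We call these two sources *demonstrations* and *practice*. Demonstrations are usually the more expensive.

Hanawal, Liu, Zhu and Paschalidis [1] studied the first source alone. Their expert is a sparse Boltzmann policy, observed through independent samples from its stationary distribution. They showed that an excess log-loss of $\epsilon$ gives regret $O(\kappa\sqrt\epsilon)$, where $\kappa$ is a condition number of the learned Markov chain. They contrast this direct approach with actor-critic methods and inverse reinforcement learning, which need the system or a model of it.

The comparison raises a basic question: how many demonstrations does a given amount of access to the system replace? We answer it for MDPs with restarts. We assume nothing about the number of states or the form of the value functions.

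### 1.1 Related Work

The extreme cases have been studied extensively. Without practice, Foster, Block and Misra [2] give sharp guarantees for maximum likelihood on expert trajectories. With a full model, matching the expert's state distribution improves the dependence on the horizon [3, 4]. Without demonstrations, competing with a policy class can require exhaustive search [5, 6].

Between these cases, existing analyses restrict the dynamics or the value functions. Tiapkin et al. [7] show that, in tabular and linear MDPs, the practice required decreases in inverse proportion to the number of demonstrations. Xu et al. [8] allow function approximation under completeness and eluder-type conditions. Another line of work lets the learner query the expert [9, 10, 11], which we do not allow.

The closest work is the coverage principle of Chen et al. [12]. They bound the probability that a model fitted to whole trajectories underestimates an expert trajectory by a large factor. They relate this probability to best-of-$N$ sampling, and show that it can depend on coarse covering numbers. We use coverage in two of our upper bounds. To our knowledge, matching bounds in both $m$ and $T$ were not known when only the expert's policy is assumed to be realizable.

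We use several known tools: progressive mixtures [13], logarithmic smoothing of importance weights [14], the max-min treatment of unknown rewards [15], and subadditivity of the Hellinger distance [16]. The hard example combines locks [5] with random state labels [17]. Theorem 5.4 is related in spirit to disagreement-based regression [18].

### 1.2 Contributions

Our main result, Theorem 5.2, gives the minimax regret for sparse Boltzmann experts with known reward, in the high-dimensional range stated in the abstract. When $m\ge\kappa d$, it has three regimes.

| Practice | Order of the minimax regret |
|---|---|
| $T\le d$ | $\sqrt{\kappa d/m}$ |
| $d\le T\le m/\kappa$ | $d\sqrt{\kappa/(mT)}$ |
| $T\ge m/\kappa$ | $\kappa d\big/\big(m\log(2+\kappa T/m)\big)$ |

Thus practicing for as many steps as there are demonstrations squares the regret. Further practice gains only a logarithmic factor. The upper bounds use a single, nonadaptive batch of practice. The lower bounds hold for fully adaptive learners and use two actions.

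Theorem 5.3 identifies the exact leading constant when $T=n^s$ and the sparsity is fixed. The factor $\log n$ then disappears from the number of demonstrations required. The factor $\kappa$ remains for every $s<r$.

Theorem 5.4 shows that, given enough practice, only a coarse covering number of the class enters the number of demonstrations. For an $\ell_1$ ball of parameters, this number becomes linear in the inverse regret.

Section 2 states the problem and Section 3 the algorithm. Section 4 studies the log-loss of the first stage. Section 5 states the regret bounds, Section 6 proves the upper bounds, and Section 7 constructs the example that gives the lower bounds. Section 8 concludes.

**Notational conventions.** Logarithms are natural, $u_+=\max\{u,0\}$, and $u\wedge v=\min\{u,v\}$. We write $D(p\|q)$ for the Kullback–Leibler divergence and $h^2(p,q)=1-\sum\sqrt{pq}$. Recall that $h$ is a metric, that $2h^2\le D$, and that total variation is at most $\sqrt2\,h$. The letters $c,C$ denote positive universal constants.

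## 2. Problem Formulation

Consider an MDP with finite state set $\mathcal X$, finite action set $\mathcal A$, and reward $R:\mathcal X\times\mathcal A\to[0,1]$. Its transition probabilities have the form
$$P(y|x,a)=\kappa^{-1}\rho(y)+(1-\kappa^{-1})Q(y|x,a),\qquad \kappa\ge1.$$
After each step, the process restarts from $\rho$ with probability $1/\kappa$, and the learner sees when it does. Every stationary policy induces a chain with ergodic coefficient $\tau\le1-1/\kappa$. Hence $\kappa$ bounds the condition number $1/(1-\tau)$ used in [1].

An *episode* $\omega=(x_1,a_1,\dots,x_\ell,a_\ell)$ runs from one restart to the next. Its length is geometric with mean $\kappa$, independently of the other randomness. Let $\mathbb P_\mu$ be its law under a policy $\mu$, which may depend on the history of the current episode. Since $\mathbb P(\ell\ge t)=\kappa\,\mathbb P(\ell=t)$, the long-run average of a function $f$ is
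$$\overline f(\mu)=\frac1\kappa\,\mathbb E_\mu\sum_{t=1}^{\ell}f(x_t,a_t)=\mathbb E_\mu f(x_\ell,a_\ell).\tag{1}$$
We write $f(\omega)=f(x_\ell,a_\ell)$.

The expert $\mu^*$ belongs to a known class $\Pi$ of stationary policies, each giving positive probability to every action. Let $\pi^*$ be its stationary state distribution, and let $\mathbb P_*=\mathbb P_{\mu^*}$.

The learner knows $\kappa$, but not $\rho$ or $Q$. It receives $m\ge1$ independent pairs $(x_j,a_j)$ with law $\pi^*(x)\mu^*(a|x)$. It then plays $T$ episodes in any adaptive manner and outputs a policy $\hat\mu$. The regret is
$$\mathrm{Reg}=\overline R(\mu^*)-\overline R(\hat\mu).$$

Rewards need not be observed. The learner knows a finite family $\mathcal F$ of $[0,1]$-valued functions whose convex hull contains $R$. A *known reward* means $\mathcal F=\{R\}$. For $T\ge1$, put
$$\mathcal E=\sqrt{2(1/m+1/T)\log|\mathcal F|},$$
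which vanishes for a known reward.

Our main example is the class of [1]:
$$\mu_\theta(a|x)\propto\exp\{\theta'\phi(x,a)\},\qquad \|\theta\|_0\le r,\quad\|\theta\|_\infty\le K,\tag{2}$$
where the features $\phi(x,a)\in[0,1]^n$ are known and $K\ge1$. Its minimax regret with known reward is
$$\mathfrak R(m,T)=\sup_{\mathcal X,\mathcal A,\phi,R}\ \inf_{\text{learner}}\ \sup_{\rho,Q,\theta^*}\ \mathbb E\,\mathrm{Reg}.$$

## 3. Estimating the policy

Let $\Pi$ have $N\ge2$ elements, partitioned into cells $\Pi_1,\dots,\Pi_J$. The cells are single policies except in Lemma 4.3(b) and Theorem 5.4. Define
$$\varphi(u)=\log\max\{1/2,\ 1+u\}.$$

**Algorithm 1** (parameters $\lambda>0$ and $\beta\ge0$).

*Training.* Let $q_0$ be uniform on the cells. For $j=0,\dots,m$ and each state $x$, choose distributions
$$u_{j,i}(\cdot|x)\in\operatorname{conv}\{\mu(\cdot|x):\mu\in\Pi_i\}\quad\text{and}\quad\nu_j(\cdot|x)$$
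that minimize $\sum_iq_j(i)\,D\big(u_{j,i}(\cdot|x)\,\|\,\nu_j(\cdot|x)\big)$. For $j<m$, set
$$q_{j+1}(i)=q_j(i)\,\frac{u_{j,i}(a_{j+1}|x_{j+1})}{\nu_j(a_{j+1}|x_{j+1})}.$$

*Practice.* Draw $\nu$ uniformly from $\nu_0,\dots,\nu_{m-1}$ and play it for $T$ episodes $\omega_1,\dots,\omega_T$. Put $w_\mu=\mathbb P_\mu/\mathbb P_\nu$.

*Selection.* Let $\hat f_{\rm pr}$ and $\hat f_{\rm dem}$ be the averages of $f(\omega_t)$ and of $f(x_j,a_j)$. Set
$$G(\mu,f)=\sum_{t=1}^T\varphi\big(\lambda(w_\mu(\omega_t)-1)f(\omega_t)\big)+\lambda T(\hat f_{\rm pr}-\hat f_{\rm dem}).$$
Output a policy $\hat\mu\in\Pi$ that maximizes
$$\min_{f\in\mathcal F}G(\mu,f)+\beta\sum_{j=1}^m\log\mu(a_j|x_j).$$

The minimum in the training step exists by compactness. It satisfies $\nu_j=\sum_iq_j(i)u_{j,i}$, so each $q_j$ is a positive probability vector. For singleton cells, training is Bayesian updating. The ratios $w_\mu$ can be computed because the unknown transition probabilities cancel.

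## 4. Log-loss performance

Let $i^*$ be the cell of the expert. Define
$$D_j(x)=D\big(u_{j,i^*}(\cdot|x)\,\|\,\nu_j(\cdot|x)\big),\qquad \overline D_j=\sum_x\pi^*(x)D_j(x).$$
For singleton cells, $\overline D_j$ is the excess log-loss of $\nu_j$.

**Lemma 4.1.** *For every stopping time $S\le m$ of the demonstration sequence,*
$$\mathbb E\sum_{j<S}\overline D_j\le\mathbb E\log\big(Jq_S(i^*)\big)\le\log J.$$

*Proof.* At each state, $u=u_{j,i^*}$ minimizes $D(\cdot\|\nu_j)$ over a convex set containing $\mu^*$. The first-order condition is $\sum_a(\mu^*-u)\log(u/\nu_j)\ge0$. Hence $\log q_{j+1}(i^*)-\log q_j(i^*)$ has conditional mean at least $\overline D_j$. Sum over $j<S$. ∎

We next pass from single steps to episodes. Write $h^2(\mu)=\sum_x\pi^*(x)\,h^2\big(\mu^*(\cdot|x),\mu(\cdot|x)\big)$.

**Lemma 4.2.** *Let $\mu$ be a positive stationary policy.*

*(a) $D(\mathbb P_*\|\mathbb P_\mu)=\kappa\sum_x\pi^*(x)D\big(\mu^*(\cdot|x)\|\mu(\cdot|x)\big)$.*

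*(b) $h^2(\mathbb P_*,\mathbb P_\mu)\le9\kappa\,h^2(\mu)$.*

*(c) If $\mu$ is within total variation $\xi$ of $\mu^*$ at every state, then replacing the expert by $\mu$ changes $\mathbb E\,\mathrm{Reg}_+$ by at most $(m+1)\kappa\xi$, for any learner.*

*Proof.* Part (a) is (1) applied to $\log(\mu^*/\mu)$.

For (b), let $u$ be the running product of the factors $v=\sqrt{\mu/\mu^*}$ along an expert episode. Put $\Psi(u)=(1-u)/(1+u)$, so that $\Psi(u)\ge(1-u)/2$. We have
$$\Psi(uv)-\Psi(u)=\frac{2u(1-v)}{(1+u)^2}+\frac{2u^2(1-v)^2}{(1+u)^2(1+uv)}.$$
At a state where the policies have squared Hellinger distance $h^2$, we have $\mathbb E(1-v)=h^2$ and $\mathbb E(1-v)^2=2h^2$. The increment therefore has mean at most $9h^2/2$. Sum over the episode using (1). The final product satisfies $\mathbb E(1-u)=h^2(\mathbb P_*,\mathbb P_\mu)$, which gives (b).

For (c), episodes of the two policies can be coupled to differ with probability at most $\kappa\xi$. By (1), this bounds both the change in the law of each demonstration and the change in the expert's reward. ∎

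**Lemma 4.3.** *Let $w=\mathbb P_*/\mathbb P_{\nu_j}$.*

*(a) For singleton cells and $L>e$, $\ \mathbb P_*(w>L)\le\kappa\overline D_j/(\log L-1)$.*

*(b) Put $\delta=1/(4\sqrt\kappa)$. Suppose that $\mu\le(1+\delta)\mu'$ pointwise whenever $\mu,\mu'$ share a cell. Then for $L>1$,*
$$\mathbb P_*(w>L)\le\frac{20\kappa\overline D_j}{\log L}+\frac2{\sqrt L}.$$

*Proof.* For (a), Lemma 4.2(a) gives $\kappa\overline D_j=\mathbb E_{\nu_j}[w\log w-w+1]$. The integrand is nonnegative, and it exceeds $w(\log L-1)$ when $w>L$.

For (b), fix a state $x$ and write
$$u=u_{j,i^*},\qquad \varrho=\mu^*/u,\qquad y=\log(u/\nu_j),\qquad \tilde y=y\wedge1.$$
Then $|\varrho-1|\le\delta$, $\mathbb E_u\varrho=1$, and $D_j(x)=\mathbb E_uy=\mathbb E_u[y-1+e^{-y}]$. The last integrand is at least $(y-1)_+$ and at least $\tilde y^2/e$. Therefore
$$\mathbb E_{\mu^*}(y-1)_+\le2D_j(x),\qquad \mathbb E_u\tilde y^2\le eD_j(x).$$
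Using $e^{\tilde y}-1\le\tilde y+\tilde y^2$, $(e^{\tilde y}-1)^2\le3\tilde y^2$, $|\varrho^2-1|\le3\delta$ and $2ab\le a^2+b^2$, we obtain
$$\mathbb E_{\mu^*}[\varrho e^{\tilde y}]=\mathbb E_u\big[\varrho^2+(e^{\tilde y}-1)+(\varrho^2-1)(e^{\tilde y}-1)\big]\le1+6\delta^2+8D_j(x).$$
Let $Z$ be the product of $\varrho\,e^{\tilde y-8D_j(x)}$ along an episode. Then
$$\mathbb E_*Z\le\mathbb E e^{6\delta^2\ell}\le(1-6\delta^2\kappa)^{-1}\le2.$$
Moreover, $\log w-\log Z$ is the sum of $8D_j(x)+(y-1)_+$ along the episode. It is nonnegative, with mean at most $10\kappa\overline D_j$. If $w>L$, then either $Z>\sqrt L$ or this sum exceeds $\frac12\log L$. Apply Markov's inequality to each event. ∎

## 5. Bounds on Regret

### 5.1 Main Result

We start with the guarantee for general classes.

**Theorem 5.1.** *In the setting of Section 2, let $|\Pi|=N\ge2$ and $T\ge1$. Algorithm 1 with singleton cells, $\lambda=\sqrt{m/(\kappa T)}$ and $\beta=36$ satisfies*
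$$\mathbb E\,\mathrm{Reg}_+\le\frac{83\,\kappa\log(N|\mathcal F|)}{m\log\big(1+\sqrt{\kappa T/m}\big)}+\mathcal E.$$
*Without practice, maximum likelihood satisfies $\mathbb E\,\mathrm{Reg}_+\le\sqrt{18\kappa\log N/m}$.*

The second assertion is the counterpart of the bounds in [2] for stationary samples. Our main result shows that the two assertions together are optimal.

**Theorem 5.2.** *Consider the class (2) with known reward, and put $d=r\log n$. Suppose that*
$$n\ge C,\qquad \max\{m,T,\kappa,K,r\}\le n^{1/10},\qquad \kappa\ge1000\log(2+T).$$
*Then $c\,\Phi\le\mathfrak R(m,T)\le C\,\Phi$, where*
$$\Phi=\min\Big\{1,\ \frac{\kappa d}{m\log\big(1+\sqrt{\kappa(T+d)/m}\big)}\Big\}.$$

For $r=1$, the lower bound uses $n$ possible experts. It therefore also applies to general classes of $N=n$ policies.

The next theorem covers larger amounts of practice and has no unspecified constant.

**Theorem 5.3.** *Fix $r$, $K\ge1$ and $0<s<r$. Let $n\to\infty$ with $T=n^{s+o(1)}$, $\ m,\kappa=n^{o(1)}$ and $\kappa/\log n\to\infty$. Then*
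$$\mathfrak R(m,T)=(1+o(1))\min\Big\{1,\ \frac\kappa m\cdot\frac{r-s}s\Big\}.$$
*The upper bound also holds for an unknown reward if $\log|\mathcal F|=o(\kappa^2/m)$.*

In this regime, a fixed regret $\epsilon\in(0,1)$ requires $(1+o(1))\,\kappa(r-s)/(s\epsilon)$ demonstrations, and that many suffice.

**Theorem 5.4.** *In the setting of Theorem 5.1, partition $\Pi$ into $J$ cells such that $\mu\le(1+1/(4\sqrt\kappa))\mu'$ within each cell. For $T\ge3$, Algorithm 1 with $\lambda=T^{-3/4}$ and $\beta=0$ satisfies*
$$\mathbb E\,\mathrm{Reg}_+\le\frac{40\,\kappa\log J}{m\log T}+\frac{6+3\log(N|\mathcal F|)}{T^{1/4}}+\mathcal E.$$

For example, take the Boltzmann policies with $\|\theta\|_1\le B$, where $B\ge1$, and a known reward. Write $\theta$ as the mean of a random element of $\{0,\pm Be_i\}$. By Hoeffding's inequality, some average of $O(B^2\log(2|\mathcal X||\mathcal A|)/\xi^2)$ such elements matches every score $\theta'\phi(x,a)$ to within $\xi$.

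Use $\xi=c\epsilon/(m\kappa)$ to obtain a finite class, by Lemma 4.2(c), and $\xi=c/\sqrt\kappa$ to obtain the cells. Then
$$m=O\big(\kappa^2B^2\log(2n)\log(2|\mathcal X||\mathcal A|)/\epsilon\big)$$
demonstrations give expected regret at most $\epsilon$, with $T$ polynomial in this bound.

## 6. Proof of the Main Result

This section proves the upper bounds. We use the following consequence of Jensen's inequality. If $\mathbb Ee^{Y_i}\le1$ for $i=1,\dots,k$, then
$$\mathbb E\max_iY_i\le\log k,\qquad \mathbb E(\max_iY_i)_+\le\log(1+k).\tag{3}$$

### 6.1 The selection step

Put $\zeta(u)=e^{-\varphi(u)}-1+u$. It equals $u^2/(1+u)$ for $u\ge-1/2$, and $1+u$ otherwise. In particular, $\zeta(u)\le2\min\{u^2,|u|\}$. Define
$$\Gamma(\mu)=\mathbb E_\nu\big(\lambda(1-w_\mu)-\tfrac12\big)_+,\qquad
\Gamma^*=\max_{f\in\mathcal F}\mathbb E_\nu\,\zeta\big(\lambda(w_{\mu^*}-1)f\big).$$

**Lemma 6.1.** *Let $\nu$ be any positive policy chosen before practice. There is a random variable $W\ge0$, with $\mathbb EW\le3\log(N|\mathcal F|)/(\lambda T)+\mathcal E$, such that*
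$$\mathrm{Reg}\le W+\frac{\Gamma(\hat\mu)+\Gamma^*}\lambda+\frac\beta{\lambda T}\sum_{j=1}^m\log\frac{\hat\mu(a_j|x_j)}{\mu^*(a_j|x_j)}.$$

*Proof.* Condition on the demonstrations and on $\nu$. The variable $X=(w_\mu-1)f$ has mean $\overline f(\mu)-\overline f(\nu)$ by (1). Since $e^{\varphi(u)}=1+u+(-u-\frac12)_+$,
$$\mathbb Ee^{\varphi(\lambda X)}\le\exp\{\lambda\mathbb EX+\Gamma(\mu)\}.$$
For $\mu=\mu^*$, we also have $\mathbb Ee^{-\varphi(\lambda X)}\le\exp\{-\lambda\mathbb EX+\Gamma^*\}$.

Put $e_f=\hat f_{\rm pr}-\overline f(\nu)-\hat f_{\rm dem}+\overline f(\mu^*)$. By (3), there are $U,U'\ge0$ with $\mathbb E(U+U')\le3\log(N|\mathcal F|)$ such that, for all $\mu$ and $f$,
$$G(\mu,f)\le\lambda T\big(\overline f(\mu)-\overline f(\mu^*)+e_f\big)+T\Gamma(\mu)+U,$$
$$G(\mu^*,f)\ge\lambda Te_f-T\Gamma^*-U'.$$
The objective at $\hat\mu$ is at least its value at $\mu^*$. This gives the stated bound on $\overline f(\mu^*)-\overline f(\hat\mu)$ for every $f\in\mathcal F$, with
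$$W=\frac{U+U'}{\lambda T}+\max_fe_f-\min_fe_f.$$
The bound passes to the convex hull of $\mathcal F$.

Finally, apply Hoeffding's lemma first to the practice and then to the demonstrations. It shows that $e_f$ is sub-Gaussian with variance proxy $(1/m+1/T)/4$. Hence $\mathbb E(\max_fe_f-\min_fe_f)\le\mathcal E$. ∎

**Lemma 6.2.** *In Lemma 6.1, let $L\ge1$, $\beta=0$ and $\lambda=(LT)^{-1/2}\le1/2$. Then*
$$\mathbb E\,\mathrm{Reg}_+\le\mathbb E\,\mathbb P_*(w_{\mu^*}>L)+\big(4+3\log(N|\mathcal F|)\big)\sqrt{L/T}+\mathcal E.$$

*Proof.* Here $\Gamma(\mu)=0$ for all $\mu$. Write $w=w_{\mu^*}$. The integrand in $\Gamma^*$ is at most $\lambda w$ when $w>L$, and at most $2\lambda^2L|w-1|$ otherwise. Since $\mathbb E_\nu|w-1|\le2$, we get $\Gamma^*/\lambda\le\mathbb P_*(w>L)+4\lambda L$. ∎

### 6.2 Proofs of Theorems 5.1 and 5.4

Let $\overline D$ be the excess log-loss of $\nu$. By Lemma 4.1, $\mathbb E\overline D\le\log N/m$.

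We first bound $\Gamma^*$. Write $w=w_{\mu^*}$ and $v=|w-1|$. Then
$$w\log w-w+1\ge\tfrac12v\log(1+v),\qquad
\min\{\lambda v,1\}\le\frac{\log(1+v)}{\log(1+1/\lambda)}.$$
For $w\ge1$, the first inequality is equivalent to $\log(1+v)\ge2v/(2+v)$. For $w\le1$, its left side is at least $v^2/2$. The second inequality follows from concavity and monotonicity. With Lemma 4.2(a), they give
$$\frac{\Gamma^*}\lambda\le2\,\mathbb E_\nu\big[v\min\{\lambda v,1\}\big]\le\frac{4\kappa\overline D}{\log(1+1/\lambda)}.\tag{4}$$

We next bound $\Gamma(\mu)$. Since $(v-\frac12)_+\le v^2/2$ and $(1-w)_+^2\le4(1-\sqrt w)^2$, the triangle inequality and Lemma 4.2 give
$$\Gamma(\mu)\le4\lambda^2h^2(\mathbb P_\mu,\mathbb P_\nu)\le8\lambda^2\big(9\kappa h^2(\mu)+\kappa\overline D/2\big).$$
As $\lambda^2T=m/\kappa$, this reads $T\Gamma(\mu)\le72\,mh^2(\mu)+4m\overline D$.

The likelihood term cancels the first summand. Indeed, let
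$$V=\max_{\mu\in\Pi}\Big\{\frac12\sum_j\log\frac{\mu(a_j|x_j)}{\mu^*(a_j|x_j)}+mh^2(\mu)\Big\}\ge0.$$
Each expression in braces has exponential moment $(1-h^2(\mu))^me^{mh^2(\mu)}\le1$, so $\mathbb EV\le\log N$. With $\beta=36$, Lemma 6.1 and (4) yield
$$\mathrm{Reg}_+\le W+\frac{72V+4m\overline D}{\lambda T}+\frac{4\kappa\overline D}{\log(1+1/\lambda)}.$$
Take expectations and use
$$\frac1{\lambda T}=\frac{\kappa\lambda}m\le\frac\kappa{m\log(1+1/\lambda)}.$$
The constants add up to $3+72+4+4=83$.

For the maximum likelihood policy, $mh^2(\hat\mu)\le V$. By (1) and Lemma 4.2(b), its regret is at most $\sqrt{18\kappa h^2(\hat\mu)}$. Jensen's inequality completes the proof of Theorem 5.1.

Theorem 5.4 follows from Lemmas 4.1, 4.3(b) and 6.2 with $L=\sqrt T$. ∎

### 6.3 Upper bounds in Theorems 5.2 and 5.3

Since the features lie in $[0,1]$, we have $\mu_\theta/\mu_{\tilde\theta}\le e^{\|\theta-\tilde\theta\|_1}$. Round each coordinate toward zero to a multiple of $\xi\le1$. This gives a subclass of size $N\le(3nK/\xi)^r$. By Lemma 4.2(c), assuming that the expert lies in this subclass costs at most $(m+1)\kappa r\xi$.

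For Theorem 5.2, take $\xi=n^{-2}$. Then $\log N\le4d$, and the rounding costs at most $1/n\le\Phi$. Use Algorithm 1 if $T\ge d$, and maximum likelihood otherwise. In both cases, Theorem 5.1 and the trivial bound $\mathrm{Reg}\le1$ give $C\Phi$.

For Theorem 5.3, take $\xi=1/(m^2\log n)$. Then $N\le n^{r+o(1)}$, and the rounding costs $o(\kappa/m)$. Fix $0<v<s$ and put $L=n^v$.

We change the practice policy. At the start of each episode, draw $j$ uniformly from $\{0,\dots,m\}$. With equal probabilities, play either $\nu_j$ or a policy drawn from $q_j$. Put $L'=2(m+1)L$, and let $S$ be the first $j$ at which $q_j(\mu^*)\ge1/L$.

If $S\le m$, then $w_{\mu^*}\le L'$ everywhere. This always happens when $N\le L$, so assume $N>L$. If $S>m$, Lemma 4.3(a) gives
$$\mathbb P_*(w_{\mu^*}>L')\le\frac{\kappa\sum_{j<m}\overline D_j}{m(\log L-1)}.$$
One update multiplies a weight by at most $e^{2rK}$, so $q_{S\wedge m}(\mu^*)\le e^{2rK}/L$. Lemma 4.1 now yields
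$$\mathbb E\,\mathbb P_*(w_{\mu^*}>L')\le\frac{\kappa\big(\log(N/L)+2rK\big)}{m(\log L-1)}\le\frac\kappa m\cdot\frac{r-v+o(1)}v.$$
Apply Lemma 6.2 with $L'$. Its other terms are $n^{-(s-v)/2+o(1)}$ and $\mathcal E$, both of which are $o(\kappa/m)$. Let $v$ increase to $s$. ∎

## 7. A hard example

We now prove the lower bounds. Each is a bound on the regret averaged over a random instance.

### 7.1 Environment and Agent Settings

The actions are $\pm1$. Divide the features into $r$ blocks of size $n_0=\lfloor n/r\rfloor$. Draw a secret index $i_b$ uniformly and independently in each block $b$.

There are two terminal states, *win* and *lose*, which are left only at a restart. The reward is one at *win* and zero elsewhere. With probability $1-p$, an episode starts at *lose*. Otherwise it starts with a *trial* of $k$ steps.

At step $t$ of a trial, the state displays $t$, a block $b$, and a fresh uniform vector $z_t\in\{\pm1\}^{n_0}$. Feature $i$ of block $b$ is $\mathbf 1\{a=z_t(i)\}$. All other features vanish, as do all features at the terminal states. The state also records the past *agreements* $\sigma_t=a_tz_t(i_b)$. After the last step, the process moves to *win* with a probability that depends on the string $\sigma$, and otherwise to *lose*. By (1),
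$$\overline R(\mu)=p\,(1-1/\kappa)^k\ \mathbb P_\mu(\text{win}\mid\text{a trial is completed}).\tag{5}$$

The expert gives equal positive weights to the $r$ secret features. Its agreements are independent with mean $\gamma$. Any $0<\gamma\le2/5$ is available, because $K\ge1$ and $\tanh(1/2)>2/5$.

**Hiding the record.** We encode the record of agreements by a label. Partition a set of labels uniformly at random into cells of size $w$, one cell for each possible record. At each step, draw the label uniformly from the appropriate cell. For each partition this is a finite MDP. Its state set, features and reward do not depend on the partition.

The demonstrations, the practice and one test trial use at most $m+(T+1)k$ labels. If these were drawn without replacement, then, averaged over the partition, each would be uniform among the unused labels, whatever the record. Drawing with replacement changes the experiment with probability at most $(m+(T+1)k)^2/w$. Letting $w\to\infty$, we may assume that the record is invisible. We also let the learner complete every practice trial, which can only help it.

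**The demonstrations.** The visible part of a demonstrated state has a law that does not depend on the secrets. In each construction below, it belongs to block $b$ with probability at most $pk/(r\kappa)$. In that case, the demonstrated action has likelihood ratio $1+\gamma az(i_b)$ with respect to a uniform action.

The next lemma shows that one action string cannot serve many candidate secrets at once. Write $z^i=(z_1(i),\dots,z_k(i))$, and let $\circ$ denote the entrywise product.

**Lemma 7.1.** *Let $g:\{\pm1\}^k\to\{0,1\}$ have uniform mean $\bar g$. Let $0\le v_i\le\chi$ and $\sum_iv_i\le1$. For $0<u\le1$,*
$$\mathbb E\max_{a\in\{\pm1\}^k}\sum_iv_i\,g(a\circ z^i)\le(1+u)\bar g+\chi k/u.$$

*Proof.* For fixed $a$, the summands are independent. Since $e^y\le1+(1+u)y$ on $[0,u]$, the sum multiplied by $u/\chi$ has exponential moment at most $\exp\{(1+u)u\bar g/\chi\}$. Apply (3) to the $2^k$ strings. ∎

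In the next two subsections, each trial uses one uniformly random block, and $\chi=n_0^{-1/2}$. To analyze block $b$, we reveal the other secrets to the learner. The hypotheses of Theorem 5.2 give $n_0\ge n^{0.9}/2$.

### 7.2 Theorem 5.2 when $\kappa(T+d)\le m$

Take $p=1$, and let $k$ be the largest odd integer not exceeding $\kappa/2$. Set
$$\gamma=\frac15\sqrt{\frac{r\log n_0}m},\qquad \Delta=\frac15\sqrt{\frac{r\log n_0}{T+d}},\qquad g(\sigma)=\mathbf 1\Big\{\sum_t\sigma_t>0\Big\}.$$
A trial is won with probability $\frac12+\Delta(g(\sigma)-\frac12)$.

Here $\gamma^2k\le1/50$. As a function of the bias $\gamma'\in[0,\gamma]$, the mean of $g$ has derivative
$$\frac k2\binom{k-1}{(k-1)/2}\Big(\frac{1-\gamma'^2}4\Big)^{(k-1)/2}\ge\frac{\sqrt k}3.$$
The expert therefore has $\mathbb Eg\ge\frac12+\gamma\sqrt k/3$.

For the learner, let $\mathbb P_0$ be the law of the data when the demonstrated actions and practice outcomes in block $b$ are fair coins. Let $\Lambda_i$ be the likelihood ratio of the hypothesis $i_b=i$ with respect to $\mathbb P_0$. Conditioning successively gives
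$$\mathbb E_0\Lambda_i^2\le(1+\gamma^2/r)^m(1+\Delta^2/r)^T\le n_0^{1/4}.$$
Call an index *heavy* if its final posterior probability exceeds $\chi$. There are at most $1/\chi$ heavy indices. By Cauchy–Schwarz,
$$\mathbb P(i_b\text{ is heavy})=\mathbb E_0\frac1{n_0}\sum_i\Lambda_i\mathbf 1\{i\text{ is heavy}\}\le\sqrt{\frac{n_0^{1/4}}{\chi n_0}}=n_0^{-1/8}.$$
Apply Lemma 7.1 to the posterior weights of the other indices, with $u=n_0^{-1/8}$. Since $k\le n_0^{1/4}$, the learner has $\mathbb Eg\le\frac12+3n_0^{-1/8}$ in a test trial.

Because $m\le n^{1/10}$, the term $3n_0^{-1/8}$ is at most $\gamma\sqrt k/6$ for large $n$. By (5),
$$\mathbb E\,\mathrm{Reg}\ge\frac{\Delta\gamma\sqrt k}{12}\ge c\,d\sqrt{\frac\kappa{m(T+d)}}.$$
This is at least $c\,\Phi$, since $\log(1+y)\ge y\log2$ on $[0,1]$.

### 7.3 Theorem 5.2 when $\kappa(T+d)>m$

Put $M=\max\{1,m/\kappa\}$, and take
$$\gamma=\frac25,\qquad k=\lceil400\log(2+T/M)\rceil\le\frac\kappa2,\qquad p=\min\Big\{1,\frac{r\log n_0}{20Mk}\Big\}.$$
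Let $g(\sigma)=\mathbf 1\{\sum_t\sigma_t\ge k/5\}$, and let the trial be won exactly when $g=1$. By Hoeffding's inequality, both $\bar g$ and the expert's probability of losing are at most
$$e^{-k/50}\le(2+T/M)^{-8}\le1/256.$$
Put $\alpha=2\bar g+\chi k$. For large $n$, we have $\alpha\le1/8$ and $T\sqrt\alpha\le2M$.

The learner may now test promising indices adaptively. To control this, we follow each index only until it becomes promising.

Treat each demonstration and each practice episode as a round. Let $P_i$ be the conditional law of the next round when $i_b=i$. Start with weights $v_i=1/n_0$, and call an index *active* as long as $v_i\le\chi$. Let $\overline P$ be the normalized $v$-weighted average of $P_i$ over active indices, defined arbitrarily if their total weight is zero. After an observation $o$, multiply each active weight by $P_i(o)/\overline P(o)$. A weight that exceeds $\chi$ is frozen from then on. The total active weight never exceeds one.

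Let $\mathbb P_0$ now be the law under which every round is drawn from $\overline P$. By induction, for every history $H$ at which $i$ is active,
$$\mathbb P(i_b=i,\,H)=\mathbb P_0(H)\,v_i(H).\tag{6}$$
Let $Y=\log(n_0v_{i_b})$ at the end of practice. By (6),
$$\mathbb EY=\sum_{\text{rounds}}\mathbb E_0\sum_{i\text{ active}}v_i\,D(P_i\|\overline P).$$
The mixture $\overline P$ minimizes the inner sum, so we may bound that sum using any other law.

- For a demonstration, use the law with uniform actions in block $b$. The sum is at most $pk/(r\kappa)$.
- For a practice episode, use the law under which a trial in block $b$ is won with probability $\alpha$, whatever the actions. By Lemma 7.1 with $u=1$, the expected active weight of the winning indices in such a trial is at most $\alpha$. The sum is therefore at most
$$\frac pr\Big(\alpha\log\frac1\alpha+\log\frac1{1-\alpha}\Big)\le\frac{2p\sqrt\alpha}r.$$

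It follows that $\mathbb EY\le p(Mk+4M)/r\le\frac1{10}\log n_0$.

Given $i_b$, the process $1/(n_0v_{i_b})$ is a nonnegative supermartingale. Hence $\mathbb E(-Y)_+\le\mathbb Ee^{-Y}\le1$. If $i_b$ is frozen, then $Y>\frac12\log n_0$. For large $n$, this gives
$$\mathbb P(i_b\text{ is frozen})\le\frac{1+0.1\log n_0}{0.5\log n_0}\le\frac14.$$
By (6) and Lemma 7.1, the learner wins a test trial with probability at most $1/4+\alpha$. Equation (5) then gives $\mathbb E\,\mathrm{Reg}\ge p/4$.

If $m\ge\kappa$, then $k\le C\log\big(1+\sqrt{\kappa(T+d)/m}\big)$, so $p\ge c\,\Phi$. If $m<\kappa$, then $M=1$ and $k\le C\log n$, so $p\ge c$. This completes the proof of Theorem 5.2. ∎

### 7.4 The lower bound in Theorem 5.3

Fix $s/r<v<1$ and $0<\varepsilon<1$. Take $\gamma=2/5$, and let $I>0$ be the mean of $\log(1+\gamma\sigma_t)$ under the expert. Set
$$k_0=\Big\lceil\frac{(1+\varepsilon)v\log n}I\Big\rceil,\qquad p=\min\Big\{1,\frac{(1-\varepsilon)(1-v)\kappa}{vm}\Big\}.$$
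A trial now has $r$ segments of $k_0$ steps, one for each block. It is won exactly when every segment passes the test
$$g(\sigma)=\mathbf 1\Big\{\prod_t(1+\gamma\sigma_t)\ge n^v\Big\}.$$
Markov's inequality gives $\bar g\le n^{-v}$. By the law of large numbers, the expert wins a completed trial with probability $1-o(1)$. Since $k=rk_0=o(\kappa)$, its average reward is $p(1-o(1))$.

Given the demonstrations, the posterior of the secrets is a product over blocks. In block $b$, it is $q_b(i)=\Lambda_i/(n_0\overline\Lambda)$. Here $\Lambda_i$ is the likelihood ratio of that block's demonstrations, and $\overline\Lambda$ is the average of the $\Lambda_i$.

The variable $\log\Lambda_{i_b}$ is a sum of $m$ independent bounded terms, each nonzero with probability at most $pk_0/\kappa$. Its variance is $O(\log n)$, and its mean is at most
$$mpk_0I/\kappa\le(1-\varepsilon^2+o(1))(1-v)\log n.$$
Moreover, $\overline\Lambda$ is the likelihood ratio of the marginal law of these demonstrations, so $\mathbb P(\overline\Lambda\le1/\log n)\le1/\log n$. By Chebyshev's inequality, with probability $1-o(1)$,
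$$q_b(i_b)\le n^{-v}\quad\text{for every }b.\tag{7}$$

Now run the learner through its practice and one test trial, telling it that every trial is lost. Given the demonstrations, this run is independent of the secrets. It agrees with the real run until the first win.

Apply Lemma 7.1 with $u=1$ to each segment, keeping only the posterior weights that are at most $n^{-v}$. The displayed vectors in different segments are independent. Hence the probability that (7) holds and some trial is won is at most
$$(T+1)\big((2+k_0)n^{-v}\big)^r=n^{s-vr+o(1)}\longrightarrow0.$$
By (5), the learner's expected average reward is $o(p)$. Thus $\mathbb E\,\mathrm{Reg}\ge p(1-o(1))$. Let $\varepsilon$ decrease to zero and $v$ decrease to $s/r$. ∎

## 8. Conclusion

We determined the tradeoff between stationary demonstrations and practice for sparse Boltzmann experts in high dimension, in MDPs with observable restarts and known reward. An amount of practice comparable to the demonstrations removes the square root from the regret of direct estimation. Beyond that amount, demonstrations trade against the logarithm of the practice, and we found the exact constant when the practice is polynomial in the number of features.

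The results are statistical: Algorithm 1 searches the whole policy class, and the hard MDPs have very large state spaces. We have not treated ergodic MDPs without restarts, or simulators that can be reset to demonstrated states.
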